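\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ER}{Erd\H{o}s--R\'enyi }
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\operatorname{Prob}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Kf}{\mathrm{Kf}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{Sharp tails for the Kirchhoff index of \ER graphs\\ with diverging mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
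\maketitle

\begin{abstract}
The Kirchhoff index of a connected graph on $n$ nodes equals $nT$, where $T$ is the trace of the pseudoinverse of the Laplacian. Boumal and Cheng proved that $T$ concentrates for the random graph $G(n,p)$ when $np\gg\log^6 n$. Assuming only that $np\to\infty$ and that $p$ stays away from $1$, we determine the logarithm of both tail probabilities of $T$ up to a factor $1+o(1)$. This covers all deviations much larger than the standard deviation, except near one point of the lower tail where the rate may jump. The upper tail results from a competition between a deficit of edges, which is Gaussian, and a single pendant path. In the same range we prove a central limit theorem, and whenever $np\to\infty$ we expand the expectation to every order in $1/np$. If in addition $\liminf np/\log n>1$, we obtain the tails of the Kirchhoff index conditionally on connectivity.

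\medskip\noindent
Keywords: Kirchhoff index, resistance distance, Erd\H{o}s--R\'enyi, pseudoinverse of graph Laplacian, large deviations, moderate deviations.
\end{abstract}

\section{Introduction}

Let $G$ be a simple graph on the nodes $1,\dots,n$, with Laplacian $\bL$, and let $\bL^\dagger$ be the Moore--Penrose pseudoinverse of $\bL$. If $G$ is connected and each edge is a unit resistor, the effective resistance between $i$ and $j$ is $\bL^\dagger_{ii}+\bL^\dagger_{jj}-2\bL^\dagger_{ij}$. The total over all pairs is the \emph{Kirchhoff index}~\cite{KR},
\[
\Kf(G)=n\,T(G),\qquad T(G)=\tr(\bL^\dagger).
\]
The trace $T$ is finite for disconnected graphs too, which makes it the convenient object when $G$ is an \ER graph $G(n,p)$.

Boumal and Cheng~\cite{BC} studied $X_n=pT$ for $np\gg\log^6n$. They computed $\E X_n$ up to $\cO(\log^2n/(np)^2)$. They also showed that, for fixed $0<\epsilon\le1/2$ and large $n$,
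\begin{equation}\label{eq:BC}
\Pr\Big[|X_n-\E X_n|>2.02\,\frac{\sqrt{\log(1/\epsilon)}}{np}\Big]\le 2\epsilon+\frac{3.01}{n^4}.
\end{equation}
Sylvester~\cite{Syl} reached the connectivity threshold. For $\log n+\log\log\log n\le np\le n^{1/10}$, he found the first two moments of $\Kf$ given connectivity, with relative error $\cO(\log n/(np\log np))$, and deduced concentration. For constant $p$, Ottolini and Steinerberger~\cite{OS} approximate each resistance within $\cO(n^{-5/2}\log^{3/2}n)$, which is precise enough to read off the typical fluctuation of $\Kf$ in that case. Central limit theorems for related random walk quantities are known for $np\gg\log n$ or under stronger conditions~\cite{LT,BK}. Bounded mean degree is studied heuristically in~\cite{ACE}. To our knowledge, the decay rate of the tails of $T$ had not been identified in any of these regimes.

We find this rate for both tails when $np\to\infty$ and $\limsup p<1$. The upper tail is Gaussian only up to a threshold. Beyond it, the cheapest way to increase $T$ is to arrange $k$ nodes into a pendant path. For $1\ll k\ll n$ this adds about $k^2/2$ to $T$, and it has probability roughly $(1-p)^{kn}$. The transition resembles the one found by Nagaev for independent sums with stretched exponential tails~\cite{Nag,BKLP}. The role of paths at the bottom of the Laplacian spectrum is familiar from Lifshitz tails~\cite{KKM}.

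The application that motivated~\cite{BC} is a reason to care about tails. When positions are estimated from differences measured along the edges of a connected graph, with i.i.d.\ Gaussian noise, the mean squared error of the maximum likelihood estimator is proportional to $T$. The upper tail is thus the probability that a random measurement graph performs much worse than expected.

\section{Contribution}

Let $G$ have law $G(n,p)$ with $0<p=p_n<1$, and let $m$ be its number of edges. Write
\[
q=1-p,\qquad d=np,\qquad N=\binom n2,\qquad \ell=\log\frac1q,\qquad \mu=\E T,\qquad X_n=pT .
\]
The first assumption below is in force throughout. The second is used only where stated.

\begin{assumption}\label{a1} $d=np\to\infty$. \end{assumption}
\begin{assumption}\label{a2} $\limsup p<1$. \end{assumption}

Most eigenvalues of $\bL$ are near $d$, and they sum to $2m$. Linearizing $1/\lambda$ at $d$ suggests comparing $T-\mu$ with
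\[
W=-\frac{2}{d^2}(m-Np),\qquad \Var W=\Big(1-\frac1n\Big)\sigma^2,\qquad \sigma^2=\frac{2q}{n^2p^3}=\frac{2qn}{d^3}.
\]
The gain and the cost of a pendant path with $k$ nodes, $0\le k\le n-1$, will be
\[
g(k)=\sum_{i=1}^k i\Big(1-\frac in\Big)\ge\frac{k^2}6,\qquad c(k)=\ell\sum_{i=1}^k(n-i)\ge\frac{kd}2 .
\]
The value $g(n-1)=(n^2-1)/6$ is the maximum of $T$ over all graphs on $n$ nodes~\cite[Lemma~1]{BC}.

Assumption~\ref{a1} gives neither connectivity nor a spectral gap, so we set aside the poorly connected nodes. Fix $0<\varepsilon\le10^{-5}$. For a set $S$ of nodes, let $\partial S$ be the number of edges leaving $S$, and let $w(S)=\sum_{v\in S}w(v)$ with $w(v)=d+\deg v$. Let $B$ maximize
\[
\varepsilon w(S)-\partial S\qquad\text{over all $S$ with } |S|\le 3n/4,
\]
with ties broken by a fixed rule. The components of the subgraph induced on $B$ are called \emph{clusters}. For an integer $j\ge0$, let $k_j$ be the number of nodes in clusters of size greater than $j$, so that $k_0=|B|$. This is a finite, weighted version of Vir\'ag's islands~\cite{Vir}; see also the decorated expanders of~\cite{BKW}. The first lemma says that clusters contribute little more to $T$ than a pendant path of the same total size.

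\begin{lemma}\label{lem:spec}
Let $A=2/\varepsilon^2$ and $\theta_j=A/d+Aj+j^2$. In any graph with $k_0\le n/4$, the complement of $B$ induces a connected subgraph, and for each $j\ge0$ there is a matrix $\bM\succeq0$ with
\[
\bL^\dagger\preceq\theta_j\bI+\bM,\qquad \operatorname{rank}\bM\le2k_j,\qquad \tr\bM\le g(k_j)+Ak_j/d .
\]
\end{lemma}

The second lemma bounds the probability of clusters, jointly with a deficit of edges. Let $\kappa$ be the number of components of $G$, and put $\ell_\varepsilon=-\log(q+pe^{-1/(4\sqrt\varepsilon)})$.

\begin{lemma}\label{lem:prob}
Under Assumption~\ref{a1}, for large $n$ and all $j\ge0$, $1\le k\le3n/4$ and $u\ge0$,
\begin{equation}\label{eq:cost}
\frac{\E\big[e^{-u(m-Np)};\,k_j=k\big]}{\E\, e^{-u(m-Np)}}\le\Big(\frac nk\Big)^{k/(j+1)}\exp\Big(-k(n-k)\ell_\varepsilon+(u+3\sqrt\varepsilon)dk\Big).
\end{equation}
Moreover, for every fixed integer $r\ge1$,
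\begin{equation}\label{eq:mom}
\E\tr\big((\bL^\dagger)^r\big)=\cO(n/d^r),\qquad \E(\kappa-1)=\cO(ne^{-d/10}).
\end{equation}
\end{lemma}

The third lemma makes the linearization valid for events of probability $e^{-s}$. Given a sequence $1\le s=o(nd)$, set
\[
\delta=\sqrt{\frac{s}{nd}},\qquad \tau=\frac{\delta n}{d}=\sqrt{\frac{sn}{d^3}},\qquad \eta=d\,\delta^{1/10},\qquad K=\Big\lfloor\frac{\log(1/\delta)}{\sqrt d}\Big\rfloor .
\]
With $\lambda_1\le\dots\le\lambda_n$ the eigenvalues of $\bL$, define $R\ge 0$ and $\Delta$ by
\begin{equation}\label{eq:decomp}
\rho(\lambda)=\frac1\lambda\prod_{i=1}^{11}\frac{i\eta}{\lambda+i\eta},\qquad R=\sum_{\lambda_i>0}\rho(\lambda_i),\qquad T-\mu=W+R+\Delta .
\end{equation}

\begin{lemma}\label{lem:lin}
Under Assumption~\ref{a1}, $\E R^2+\E\Delta^2=o(\tau^2)$. For any fixed $\xi,M>0$ and large $n$, with probability at least $1-e^{-Ms}$,
\[
|\Delta|\le\xi\tau,\qquad R\le g(k_K)+\xi\tau,\qquad k_K\le\xi n .
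\]
\end{lemma}

We first sharpen the two theorems of~\cite{BC} and remove their logarithmic condition. Let $\bL_1=\bL-\E\bL$.

\begin{theorem}[Expectation]\label{thm:mean}
Under Assumption~\ref{a1}, for every fixed integer $r\ge1$,
\[
\E X_n=1-\frac1n+\frac1n\sum_{k=2}^{2r-1}\frac{\E\tr(\bL_1^k)}{(-d)^k}+\cO(d^{-r}).
\]
In particular,
\[
\E X_n=\Big(1-\frac1n\Big)\Big(1+\frac{2q}{d}+\frac{q(5-p)}{d^2}\Big)+\cO(d^{-3}).
\]
\end{theorem}

\begin{theorem}[Fluctuation]\label{thm:clt}
Under Assumption~\ref{a1}, $\Var X_n=(2q+o(1))/(n^2p)$. If Assumption~\ref{a2} also holds, then $(T-\mu)/\sigma$ converges in law to a standard normal variable.
\end{theorem}

So the scale $1/(np)$ in~\eqref{eq:BC} is too large by a factor of order $p^{-1/2}$ when $p\to0$. Our main results are the next two theorems. We write $a\sim b$ for $a/b\to1$.

\begin{theorem}[Upper tail]\label{thm:up}
Under Assumptions~\ref{a1} and~\ref{a2}, let $t=t_n$ satisfy $t/\sigma\to\infty$ and $\mu+t\le(n^2-1)/6$. Then
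\[
-\log\Pr[T\ge\mu+t]\ \sim\ J(t):=\min_{0\le k\le n-1}\Big\{c(k)+\frac{(t-g(k))_+^2}{2\sigma^2}\Big\}.
\]
\end{theorem}

Let $I(x)=x\log\frac xp+(1-x)\log\frac{1-x}{q}$ for $0\le x\le 1$, and $I(x)=\infty$ for $1<x\le\infty$. Note that $I(0)=\ell$.

\begin{theorem}[Lower tail]\label{thm:low}
Under Assumptions~\ref{a1} and~\ref{a2}, let $y=y_n\in(0,1]$ satisfy $y\mu/\sigma\to\infty$. Put $x=p/(1-y)$ and suppose that $\liminf|x-1|>0$. Then
\[
-\log\Pr[T\le(1-y)\mu]\ \sim\ N\min\{I(x),\ell\}.
\]
\end{theorem}

The excluded point $x=1$ is where $I$ jumps to infinity. The term $\ell$ comes from the empty graph, for which $T=0$. The following examples evaluate $J$ in two regimes.

\begin{example}[constant $p$]
For $1/n\ll t\le1/2$ we have $J(t)\sim\min\{t^2/(2\sigma^2),n\ell\}$, so the Gaussian range ends at $t$ of order $n^{-1/2}$. For fixed $t>0$ the exponent is a staircase:
\[
\Pr[T\ge\mu+t]=(1-p)^{(k+o(1))n},\qquad k=\min\{i\ge1: i(i+1)/2\ge t\}.
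\]
\end{example}

\begin{example}[$1\ll d\ll\sqrt n$]\label{ex2}
For $t=a\,(n/d^2)^{2/3}$ with $a>0$ fixed,
\[
J(t)\sim(nd)^{1/3}\min_{r\ge0}\Big\{r+\frac14\Big(a-\frac{r^2}{2}\Big)_+^2\Big\}.
\]
The minimum has the Gaussian value $a^2/4$ if and only if $a\le\min_{r>0}(4/r+r^2/4)=3$. For $(n/d^2)^{2/3}\ll t\ll n^2$ we have $J(t)\sim d\sqrt{2t}$. In particular, for fixed $y>0$,
\[
\Pr[X_n\ge1+y]=\exp\big(-(1+o(1))\sqrt{2y\,nd}\,\big).
\]
\end{example}

For the Kirchhoff index itself we obtain the following.

\begin{corollary}\label{cor}
Suppose that $\liminf d/\log n>1$ and that Assumption~\ref{a2} holds. For $t$ as in Theorem~\ref{thm:up}, and for $y$ as in Theorem~\ref{thm:low} with $\limsup x<1$,
\begin{align*}
-\log\Pr[\Kf(G)\ge n(\mu+t)\mid G\text{ connected}]&\sim J(t),\\
-\log\Pr[\Kf(G)\le(1-y)n\mu\mid G\text{ connected}]&\sim N I(x).
\end{align*}
\end{corollary}

In the estimation problem, with $d\ll\sqrt n$ as in the corollary, the error therefore exceeds its typical value by a fixed factor with a probability that is exponentially small only in the square root of the number of measurements.

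The following sections prove the lemmas, the theorems and the corollary, in that order.

\paragraph{Further notation}
For a pair $e=\{i,j\}$, let $b_e$ be the difference of the $i$th and $j$th basis vectors. Then $\bL=\sum_{e\in G}b_eb_e^\top$, and the same sum over all pairs is $n\bI-\one\one^\top\preceq n\bI$. For a function $Z$ of the graph and $e\notin G$, put $D_eZ=Z(G+e)-Z(G)$. The orthogonal projection onto the range of $\bL$ is $\Pi$. Implicit constants may depend on $\varepsilon$ and on other fixed parameters, and $n$ is always taken large enough.

\section{Proof of Lemma~\ref{lem:spec} about the spectrum of $\bL^\dagger$}

Let $H$ be the complement of $B$. For $\psi\in\mathbb R^H$, let $\cE(\psi)$ be the sum of $(\psi(v)-\psi(v'))^2$ over the edges $vv'$ inside $H$. If $S\subset H$ and $|S|\le n/2$, then $|B\cup S|\le3n/4$, and the choice of $B$ gives $\partial(B\cup S)-\partial B\ge\varepsilon w(S)$. Hence at least $\varepsilon w(S)$ edges join $S$ to $H\setminus S$.

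We now use Cheeger's argument. If $\phi\ge0$ is supported on at most $n/2$ nodes of $H$, integrating over the level sets of $\phi^2$ gives
\[
\varepsilon\sum_H w\phi^2\le\sum_{vv'\text{ inside }H}|\phi(v)^2-\phi(v')^2|\le\cE(\phi)^{1/2}\Big(2\sum_Hw\phi^2\Big)^{1/2}.
\]
Apply this to the positive and negative parts of $\psi$ minus its median. As the weighted mean minimizes $a\mapsto\sum w(\psi-a)^2$, we get
\begin{equation}\label{eq:poinc}
\sum_Hw\psi^2\le A\,\cE(\psi)\qquad\text{for }\psi\in\mathcal H:=\Big\{\psi:\sum_Hw\psi=0\Big\}.
\end{equation}
So $H$ is connected, and $\cE^{1/2}$ is a Euclidean norm on $\mathcal H$.

Choose a spanning tree of each cluster $C$. If $C$ has a neighbor $v_C\in H$, add one edge from $C$ to $v_C$ and root the tree at $v_C$. Otherwise $C$ is a component of $G$; call it detached and root its tree anywhere. For a tree edge $e$, let $V_e\subset C$ be the set of nodes below $e$, with indicator vector $\one_e$. Let $\bQ:\mathcal H\to\mathbb R^n$ extend $\psi$ by $0$ on the detached clusters and by $\psi(v_C)$ on each other cluster $C$.

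Modulo $\ker\bL$, any $\phi\in\mathbb R^n$ can be written as $\bQ\psi+\sum_ez_e\one_e$, where $z_e$ is the increment of $\phi$ along the tree edge $e$. In this representation $\cE(\psi)+\sum z_e^2\le\phi^\top\bL\phi$. Take $a\perp\ker\bL$ and $\phi=\bL^\dagger a$. Then $a^\top\phi=\phi^\top\bL\phi=a^\top\bL^\dagger a$, and Cauchy--Schwarz gives $a^\top\bL^\dagger a\le\cE(\bQ^*a)+\sum_e(a^\top\one_e)^2$. That is,
\begin{equation}\label{eq:dom}
\bL^\dagger\preceq\Pi\Big(\bQ\bQ^*+\sum_e\one_e\one_e^\top\Big)\Pi .
\end{equation}
Call a cluster small if its size is at most $j$, and large otherwise. We bound three contributions to~\eqref{eq:dom}.

First, $\|\bQ\psi\|^2=\sum_H\psi^2+\sum_C|C|\psi(v_C)^2$, with detached clusters omitted. A node $v$ serves as $v_C$ for at most $\deg v$ clusters. By~\eqref{eq:poinc}, the first sum and the small clusters therefore contribute at most $(A/d+Aj)\cE(\psi)$. Since $\psi(v)^2\le(A/d)\cE(\psi)$, the large clusters contribute a nonnegative form on $\mathcal H$ of rank at most $k_j$ and trace at most $Ak_j/d$. The operators $\bQ^*\bQ$ and $\bQ\bQ^*$ have the same nonzero eigenvalues. So the positive part of $\bQ\bQ^*-(A/d+Aj)\bI$ has rank at most $k_j$ and trace at most $Ak_j/d$.

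Second, the sum of $\one_e\one_e^\top$ over the trees of small clusters is block diagonal, and each block has trace at most $j^2$. This sum is thus at most $j^2\bI$.

Third, the trees of large clusters have at most $k_j$ edges in total. Below an edge $e$ there are $|V_e|-1$ edges, all with smaller sets. Hence the $i$th smallest of the numbers $|V_e|$ is at most $i$. We have $\|\Pi\one_e\|^2\le|V_e|(1-|V_e|/n)$, and $i(1-i/n)$ increases for $i\le n/2$. So the sum of $\Pi\one_e\one_e^\top\Pi$ over these edges has rank at most $k_j$ and trace at most $g(k_j)$. Adding the three contributions proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:prob} about the probability of clusters}

Suppose $k_j=k$, and let $U$ be the union of the clusters of size greater than $j$. No edge joins $U$ to $B\setminus U$, so comparing $B$ with $B\setminus U$ gives $\partial U\le\varepsilon w(U)$. Also, $G$ contains a spanning forest of $U$ with $r\le k/(j+1)$ trees. We take a union bound over $U$ and the forest.

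By Cayley's formula for rooted forests, at most $\binom kr rk^{k-r-1}\le\binom krk^{k-r}$ forests on $k$ given nodes have $r$ trees. The sum, over all choices, of the probability that the forest is present is therefore at most
\begin{equation}\label{eq:forests}
\sum_{r\le k/(j+1)}\Big(\frac{en}k\Big)^k\binom kr(kp)^{k-r}\le(2ed)^k\Big(\frac nk\Big)^{k/(j+1)}\le e^{\sqrt\varepsilon dk}\Big(\frac nk\Big)^{k/(j+1)}.
\end{equation}
Condition on the presence of the forest, and let $Y$ count the other edges inside $U$. From $\partial U\le\varepsilon(dk+2k+2Y+\partial U)$ we get $\partial U\le4\varepsilon(dk+Y)$. The indicator of this inequality is at most
\[
\exp\Big(-\frac{\partial U}{4\sqrt\varepsilon}+\sqrt\varepsilon\,(dk+Y)\Big).
\]
Here $\partial U$ and $Y$ are independent binomials and $\E e^{\sqrt\varepsilon Y}\le e^{\sqrt\varepsilon dk}$. So this expression has mean at most $\exp(-k(n-k)\ell_\varepsilon+2\sqrt\varepsilon dk)$.

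In $e^{-u(m-Np)}$, the pairs meeting $U$ contribute a factor of at most $e^{udk}$. The factor from the other pairs is independent of the above, and by Jensen's inequality its mean is at most $\E e^{-u(m-Np)}$. Together with~\eqref{eq:forests}, this proves~\eqref{eq:cost}.

Take $u=0$. Since $\ell_\varepsilon\ge0.9p$ and $n-k\ge n/4$, the exponential in~\eqref{eq:cost} is at most $e^{-dk/5}$. Thus
\begin{equation}\label{eq:tail}
\Pr[k_j=k]\le e^{-dk/10}\qquad\text{for all }k\ge ne^{-d(j+1)/10}.
\end{equation}
In particular $\Pr[k_0>n/4]\le2e^{-nd/40}$. As $k_j$ is either $0$ or lies in $[j+1,n]$, we also get $\E k_j\le3ne^{-d(j+1)/10}$.

If $k_0\le n/4$, Lemma~\ref{lem:spec} gives $\kappa-1\le k_0$. So $\kappa-1\le4k_0$ always, which yields the bound on $\E(\kappa-1)$. If $k_0\le n/4$, the same lemma shows that at most $2k_j$ eigenvalues of $\bL^\dagger$ exceed $\theta_j$. Using $T\le n^2$ otherwise,
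\[
\E\tr\big((\bL^\dagger)^r\big)\le n\theta_0^r+2\sum_{j\ge0}\theta_{j+1}^r\,\E k_j+2n^{2r}e^{-nd/40}=\cO(n/d^r).
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:lin} about the linearization}

Deleting a bridge can change a resolvent a great deal, so we use a concentration inequality that involves only edge additions. It is a variant of the exponential Efron--Stein inequality of Boucheron, Lugosi and Massart~\cite{BLM}, with a two-point entropy bound as in Bobkov and Ledoux~\cite{BL}.

\begin{lemma}\label{lem:conc}
Let $Z$ be a function of the graph, and let $V=p\sum_{e\notin G}(D_eZ)^2$. If $u>0$ and $u|D_eZ|\le1$ for all graphs and all absent pairs $e$, then $\E e^{\pm u(Z-\E Z)}\le\E e^{4u^2V}$.
\end{lemma}

\begin{proof}
Write $\Ent Y=\E[Y\log Y]-\E Y\log\E Y$. Suppose $Y$ equals $a>0$ with probability $q$ and $ae^z$ with probability $p$, where $|z|\le1$. Then $\Ent Y\le\operatorname{Cov}(Y,\log Y)=pqa\,z(e^z-1)\le2pqa\,z^2$. By tensorization, $\Ent e^{vZ}\le2v^2\E[Ve^{vZ}]$ for $0<v\le u$.

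Let $\Lambda=\log\E e^{4u^2V}$. The variational formula for entropy gives $\E[4u^2Ve^{vZ}]\le\Ent e^{vZ}+\Lambda\E e^{vZ}$. Combining the two bounds, $\Ent e^{vZ}\le(v/u)^2\Lambda\E e^{vZ}$. This says that $v^{-1}\log\E e^{v(Z-\E Z)}$ has derivative at most $\Lambda/u^2$. Integrate from $0$ to $u$, and repeat with $-Z$.
\end{proof}

\paragraph{Reduction to resolvents}
Let $f(\lambda)=1/\lambda-\rho(\lambda)$. Partial fractions and telescoping give, respectively,
\[
f(\lambda)=\sum_{i=1}^{11}\frac{a_i}{\lambda+i\eta}=\sum_{i=1}^{11}\frac1{\lambda+i\eta}\prod_{j=1}^{i-1}\frac{j\eta}{\lambda+j\eta},\qquad a_i=(-1)^{i-1}\binom{11}{i}.
\]
Thus $f$ is decreasing on $[0,\infty)$, $f(0)\le4/\eta$, and $\sum a_i=1$. Put $\kappa_*=\kappa$ if $\eta\le1$, and $\kappa_*=1$ if $\eta>1$. For $h\in\{\eta,2\eta,\dots,11\eta\}$, define
\[
F_h=\tr\big((\bL+h\bI)^{-1}\big)-\frac{\kappa_*}{h},\qquad Z_h=F_h-W .
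\]
Then $\sum a_iF_{i\eta}=T-R+f(0)(\kappa-\kappa_*)$, and hence
\begin{equation}\label{eq:Delta}
\Delta=\sum_{i=1}^{11}a_i(Z_{i\eta}-\E Z_{i\eta})-\E R-f(0)\big(\kappa-\kappa_*-\E(\kappa-\kappa_*)\big).
\end{equation}
Since $\rho(\lambda)\le11!\,\eta^{11}\lambda^{-12}$, Cauchy--Schwarz and~\eqref{eq:mom} give
\begin{equation}\label{eq:ER}
\E R^2=\cO(\eta^{22}n^2/d^{24})=\cO(\delta^{1/5}\tau^2)=o(\tau^2).
\end{equation}

\paragraph{A good event}
Let $\Phi=\sum_i|\lambda_i-d|$. On $\one^\perp$ we have $\bL_1=\bL-d\bI$, and $\E\tr(\bL_1^2)=4Npq\le2nd$. So $\E\Phi\le d+n\sqrt{2d}=o(nd)$. Adding an edge lowers no eigenvalue and raises their sum by $2$, so $|D_e\Phi|\le2$. Lemma~\ref{lem:conc} with $u=\sqrt\delta/16$ gives $\Pr[\Phi>\E\Phi+\sqrt\delta\,nd]\le e^{-\delta nd/32}$.

Let $\Omega$ be the event that $\Phi\le\E\Phi+\sqrt\delta\,nd$ and
\begin{equation}\label{eq:Omega}
k_j\le ne^{-d(j+1)/10}+\delta^{3/2}n\qquad\text{for all }j\ge0 .
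\end{equation}
We have $\delta^{3/2}nd=s\delta^{-1/2}\ge(nd)^{1/4}$, so~\eqref{eq:tail} yields
\begin{equation}\label{eq:POmega}
\Pr[\lnot\Omega]\le2ne^{-\delta^{3/2}nd/10}+e^{-\delta nd/32}\le\exp(-s\delta^{-1/2}/20).
\end{equation}
This is eventually smaller than $e^{-Ms}$ and $n^{-M}$ for any fixed $M$. On $\Omega$ we have $k_0=o(n)$, so Lemma~\ref{lem:spec} applies.

Fix $h$ and let $\bY=\Pi(\bL+h\bI)^{-1}$. Its eigenvalues are at most $1/\eta$, and on $\Omega$ at most $2k_j$ of them exceed $\theta_j$. Integrating the eigenvalue counting function over $[0,1/\eta]$ gives, on $\Omega$,
\begin{equation}\label{eq:Y6}
\tr(\bY^6)\le n\theta_0^6+2n\sum_{j\ge0}e^{-d(j+1)/10}\theta_{j+1}^6+2\delta^{3/2}n\eta^{-6}=\cO(n/d^6).
\end{equation}
Since $\Phi=o(nd)$ and $h=o(d)$, all but $o(n)$ eigenvalues of $d\bY$ are $1+o(1)$. H\"older's inequality and~\eqref{eq:Y6} handle the others. Uniformly on $\Omega$, we get
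\begin{equation}\label{eq:Y2}
\tr\big((\bY^2-d^{-2}\bI)^2\big)=o(n/d^4).
\end{equation}

\paragraph{The effect of one edge}
We claim that
\begin{equation}\label{eq:claim}
|D_eZ_h|\le4/\eta^2\ \text{ always},\qquad\sum_{e\notin G}(D_eZ_h)^2=o(n^2/d^4)\ \text{ uniformly on }\Omega .
\end{equation}
Note that $D_eZ_h=D_eF_h+2/d^2$. Write $b=b_e$ and $y_r=b^\top\bY^rb$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:SM}
D_e\tr\big((\bL+h\bI)^{-1}\big)=-\frac{b^\top(\bL+h\bI)^{-2}b}{1+b^\top(\bL+h\bI)^{-1}b}\in[-2/h^2,0].
\end{equation}
If $e$ joins two components of sizes $n_1$ and $n_2$, the projection of $b$ on $\ker\bL$ has squared norm $\nu=1/n_1+1/n_2$. In that case~\eqref{eq:SM} and $hy_2\le y_1$ give
\begin{equation}\label{eq:merge}
D_e\sum_{\lambda_i>0}\frac1{\lambda_i+h}=\frac1h-\frac{\nu/h^2+y_2}{1+\nu/h+y_1}=\frac{1+y_1-hy_2}{h+\nu+hy_1}\in\Big[0,\min\Big\{\frac1h,\frac{1+y_1}\nu\Big\}\Big].
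\end{equation}
Now $D_eF_h$ is given by~\eqref{eq:merge} when $\eta\le1$ and $e$ joins two components, and by~\eqref{eq:SM} otherwise. The first part of~\eqref{eq:claim} follows.

For the second part, work on $\Omega$. If $e$ lies within a component, then $b\perp\ker\bL$ and $D_eF_h=-y_2/(1+y_1)$. Therefore
\[
|D_eZ_h|\le|b^\top(\bY^2-d^{-2}\bI)b|+y_1y_2 .
\]
As $\|b\|^2=2$, the first term has square at most $2b^\top(\bY^2-d^{-2}\bI)^2b$, and Jensen's inequality gives $y_1^2y_2^2\le8y_6$. Sum over $e$ using $\sum_eb_eb_e^\top\preceq n\bI$. By~\eqref{eq:Y6} and~\eqref{eq:Y2}, these pairs contribute $o(n^2/d^4)$.

If $e$ joins two components, at least one of them is a cluster. There are at most $nk_0=o(n^2)$ such pairs, so the term $2/d^2$ is negligible. It remains to bound the sum of $(D_eF_h)^2$ over them. If $\eta>1$, this sum is at most
\[
4nk_0/\eta^4\le4n^2\big(e^{-d/10}+\delta^{11/10}d^{-4}\big)=o(n^2/d^4).
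\]
If $\eta\le1$, then $\delta\le d^{-10}$. By~\eqref{eq:merge}, $0\le D_eF_h\le(1+y_1)\min\{|C|,1/\eta\}$, where $C$ is a cluster among the two components. By~\eqref{eq:Omega},
\[
\sum_C|C|\min\{|C|,1/\eta\}^4=\int_0^{1/\eta}4z^3k_{\lfloor z\rfloor}\,\mathrm dz=\cO\big(ne^{-d/10}+\delta^{3/2}n\eta^{-4}\big)=\cO(n/d^{15}).
\]
Also $\sum_e(1+y_1)^4=\cO(\sum_e(1+y_6))=\cO(n^2)$ by~\eqref{eq:Y6}. At most $n|C|$ pairs meet $C$, so Cauchy--Schwarz bounds the sum of $(D_eF_h)^2$ by $\cO(n^2/d^{15/2})$. This proves~\eqref{eq:claim}.

\paragraph{The term $\Delta$}
Fix $M>0$ and apply Lemma~\ref{lem:conc} to $Z_h$ with $u=Ms/\tau=M\delta d^2$. This is allowed because $4u/\eta^2=4M\delta^{4/5}\to0$. By~\eqref{eq:claim}, $u^2V=o(s)$ on $\Omega$ and $u^2V=\cO(s\delta^{-2/5})$ everywhere. With~\eqref{eq:POmega},
\[
\E\exp\Big(\frac{Ms}{\tau}|Z_h-\E Z_h|\Big)\le2e^{o(s)}+2\exp\Big(\cO(s\delta^{-2/5})-\frac{s\delta^{-1/2}}{20}\Big)\le4e^s .
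\]
Markov's inequality gives $\Pr[|Z_h-\E Z_h|>\xi\tau]\le4e^{s-M\xi s}$. As $s\ge1$, Jensen's inequality gives $\E e^{M|Z_h-\E Z_h|/\tau}\le4e$. Since $M$ is arbitrary, $\Var Z_h=o(\tau^2)$.

The last term of~\eqref{eq:Delta} vanishes if $\eta\le1$. If $\eta>1$, then $\delta>d^{-10}$, and so $e^{-d/10}\le\delta^{3/2}$. By~\eqref{eq:mom} and~\eqref{eq:Omega}, that term is then $\cO(\delta^{3/2}n/\eta)=o(\tau)$ on $\Omega$. Off $\Omega$ it is at most $4n$ in absolute value, which is negligible in $L^2$ by~\eqref{eq:POmega} and $\tau\ge1/n$. Together with~\eqref{eq:ER}, this proves both assertions about $\Delta$.

\paragraph{The term $R$}
For all $\lambda,\theta>0$,
\[
\rho(\lambda)\le(1/\lambda-\theta)_++11!\,\eta^{11}\theta^{12}.
\]
This is clear if $1/\lambda\le\theta$. Otherwise $\rho(\lambda)\le1/\lambda-f(1/\theta)=1/\lambda-\theta+\rho(1/\theta)$, since $f$ decreases. Take $\theta=\theta_K=\cO(\log^2(1/\delta)/d)$. On $\Omega$, the choice of $K$ gives $k_K\le2\delta^{3/2}n=o(n)$. By Lemma~\ref{lem:spec} and monotonicity of eigenvalues,
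\[
R\le g(k_K)+\frac{Ak_K}d+\cO\Big(\frac nd\,\delta^{11/10}\log^{24}\frac1\delta\Big)=g(k_K)+o(\tau).
\]
This completes the proof of Lemma~\ref{lem:lin}. \qed

\section{Proof of Theorem~\ref{thm:mean} about the expectation}

We have $\bL_1=\sum_e\zeta_eb_eb_e^\top$, where the $\zeta_e$ are the centered edge indicators. Expand $\E\tr(\bL_1^k)$ over words $e_1,\dots,e_k$. A word contributes only if each of its pairs occurs at least twice and consecutive pairs intersect. Its $j\le k/2$ distinct pairs then cover at most $j+1$ nodes. There are $\cO(n^{j+1})$ such words, each contributing $\cO(p^j)$. Hence
\begin{equation}\label{eq:L1}
\E\tr(\bL_1^k)=\cO(nd^{\lfloor k/2\rfloor}).
\end{equation}
For $\lambda>0$,
\[
\frac p\lambda=\frac1n\sum_{k=0}^{2r-1}\Big(\frac{d-\lambda}{d}\Big)^k+\frac{p\,(d-\lambda)^{2r}}{d^{2r}\lambda}.
\]
Sum this over the positive eigenvalues. Extending the polynomial part to all of $\lambda_2,\dots,\lambda_n$ changes it by $2r(\kappa-1)/n$, which has mean $\cO(e^{-d/10})$. By Cauchy--Schwarz, \eqref{eq:mom} and~\eqref{eq:L1}, the remainders have total mean at most
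\[
pd^{-2r}\big(\E\tr(\bL_1^{4r})\big)^{1/2}\big(\E\tr((\bL^\dagger)^2)\big)^{1/2}=\cO(d^{-r}).
\]
Since $\E\tr\bL_1=0$, the first formula follows.

For the second, take $r=3$. The term $k=5$ is $\cO(d^{-3})$ by~\eqref{eq:L1}. Independence gives\footnote{The third moment is taken to be $0$ in~\cite{BC}. The difference is within the error term of that paper.}
\[
\E\tr(\bL_1^2)=2n(n-1)pq,\qquad\E\tr(\bL_1^3)=4n(n-1)pq(1-2p).
\]
In the fourth moment, each of the two noncrossing pairings gives $4n^2(n-1)p^2q^2$. The crossing pairing gives $p^2q^2\sum_{e,e'}(b_e^\top b_{e'})^4=n(n-1)(n+6)p^2q^2$, and the fourth cumulants give $\cO(nd)$. So $\E\tr(\bL_1^4)=9(n-1)d^2q^2+\cO(nd)$. It remains to note that $9q^2-4q(1-2p)=q(5-p)$. \qed

\section{Proof of Theorem~\ref{thm:clt} about the fluctuation}

Lemma~\ref{lem:lin} with $s=1$ gives $\E(T-\mu-W)^2=o(n/d^3)$. Hence $\Var T=(2q+o(1))n/d^3$, which is the first claim. Under Assumption~\ref{a2}, this squared error is $o(\sigma^2)$ and $Npq\to\infty$. The second claim then follows from the central limit theorem for the binomial variable $m$. \qed

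\section{Proof of Theorem~\ref{thm:up} about the upper tail}

Under Assumption~\ref{a2}, $\ell$ has the order of $p$, and $\tau$ has the order of $\sigma\sqrt s$. We use three elementary facts. First, uniformly as $u\to0$,
\begin{equation}\label{eq:mgf}
\log\E e^{u(m-Np)}=(1+o(1))\,u^2Npq/2 .
\end{equation}
Second, let $n'\le n$. If an event has probability tending to $1$ under $G(n',p')$, and $NI(p')\to\infty$, then its probability under $G(n',p)$ is at least
\begin{equation}\label{eq:tilt}
\exp\big(-(1+o(1))NI(p')\big).
\end{equation}
Indeed, if the two probabilities are $\pi'$ and $\pi$, monotonicity of relative entropy gives $NI(p')\ge\pi'\log(1/\pi)-\log2$.

Third, let $P_k$ be the following event. Starting from $v_1=1$, for $i=1,\dots,k$ the node $v_i$ has exactly one neighbor outside $\{v_1,\dots,v_i\}$, which we call $v_{i+1}$. The geometric mean of $n-1,\dots,n-k$ is at least $(n-1)/e$, so
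\begin{equation}\label{eq:path}
\Pr[P_k]=\prod_{i=1}^k(n-i)pq^{n-i-1}\ge e^{-c(k)}.
\end{equation}
Given $P_k$ and the nodes $v_i$, the graph $G'=G-\{v_1,\dots,v_k\}$ has law $G(n-k,p)$. On $P_k$ each edge $v_iv_{i+1}$ is a bridge. For $a\perp\ker\bL$, the number $a^\top\bL^\dagger a$ is the energy of the current with sources $a$. The current through the $i$th bridge is $a^\top\chi_i$, where $\chi_i$ is the indicator of $\{v_1,\dots,v_i\}$. So, if $n_1$ is the size of the component of $v_1$,
\begin{equation}\label{eq:bridges}
\bL^\dagger\succeq\sum_{i=1}^k\Pi\chi_i\chi_i^\top\Pi,\qquad\text{a matrix of rank $k$ and trace }\sum_{i=1}^ki\Big(1-\frac i{n_1}\Big).
\end{equation}

Put $s=J(t)$, which tends to infinity. By passing to subsequences, we may assume that either $s=o(nd)$ or $\liminf s/(nd)>0$. Below, $\xi>0$ is a small constant that is sent to $0$ after $n\to\infty$.

\paragraph{The case $s=o(nd)$: upper bound on the probability}
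Choose $\varepsilon$ so small that $\ell_\varepsilon-3\sqrt\varepsilon\,p\ge(1-\xi)\ell$. This is possible because $0\le\ell-\ell_\varepsilon\le pe^{-1/(4\sqrt\varepsilon)}/q$. By Lemma~\ref{lem:lin}, outside an event of probability $e^{-s}$, the inequality $T\ge\mu+t$ implies
\begin{equation}\label{eq:implies}
k_K\le\xi n\qquad\text{and}\qquad W\ge t-g(k_K)-\xi\sigma\sqrt s .
\end{equation}
Define
\[
z_k=\min\Big\{\sqrt{2s},\ \frac{(t-g(k)-\xi\sigma\sqrt s)_+}{\sigma}\Big\},\qquad u_k=\frac{z_k}{\sqrt{Npq}}=\cO(\delta).
\]
If $z_k<\sqrt{2s}$, the definition of $J$ gives $s\le c(k)+(z_k+\xi\sqrt s)^2/2$. Thus, for every $k$,
\begin{equation}\label{eq:opt}
c(k)+z_k^2/2\ge(1-2\xi)s .
\end{equation}
Moreover, the indicator of $W\ge t-g(k)-\xi\sigma\sqrt s$ is at most $\exp(-u_k(m-Np)-z_k^2)$.

Let $k_*=\lfloor\delta^3n\rfloor$, so that $c(k_*)=\cO(\delta s)=o(s)$. Since $g$ increases, \eqref{eq:mgf} and~\eqref{eq:opt} bound the probability of~\eqref{eq:implies} together with $k_K\le k_*$ by
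\[
\exp\big(-(1-o(1))z_{k_*}^2/2\big)\le e^{-(1-3\xi)s}.
\]
For $k_*<k\le\xi n$, the choice of $K$ gives $(n/k)^{k/(K+1)}\le e^{3k\sqrt d}$. The right side of~\eqref{eq:cost}, with $j=K$ and $u=u_k$, is then at most $e^{-(1-3\xi)kn\ell}\le e^{-(1-3\xi)c(k)}$. So the probability of~\eqref{eq:implies} together with $k_K=k$ is at most
\[
\exp\big(-(1-3\xi)(c(k)+z_k^2/2)\big)\le e^{-(1-6\xi)s}\,e^{-\xi kd/2}.
\]
Summing over $k$ gives $\Pr[T\ge\mu+t]\le3e^{-(1-6\xi)s}$.

\paragraph{The case $s=o(nd)$: lower bound on the probability}
Let $k$ attain the minimum in $J(t)$, and let $z=(t-g(k))_+/\sigma$. Then $s=c(k)+z^2/2$ and $k\le2s/d=2\delta^2n$. Along a subsequence, $k$ is constant or tends to infinity. Put $k'=k$ in the first case and $k'=\lceil(1+\xi)k\rceil$ in the second. Since $\tau\ge\sqrt s/n$ and $k=o(n)$, in both cases
\begin{equation}\label{eq:kprime}
c(k')\le(1+2\xi)c(k),\qquad\sum_{i=1}^{k'}i\Big(1-\frac{2i}n\Big)\ge g(k)-o(\tau).
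\end{equation}
Let $E$ be the event that $P_{k'}$ holds, $n_1\ge n/2$, and $W\ge\sigma(z+\xi\sqrt s)$. Given $P_{k'}$ and its nodes, change the edge probability of $G'$ to
\[
p'=p-(z+2\xi\sqrt s)\sqrt{pq/N}=(1-o(1))p .
\]
Under the new law, $m$ has mean at most $Np'$ and variance $\cO(Npq)$. Also, with probability tending to $1$, the node $v_{k'+1}$ lies in a giant component of size $n-o(n)$. So $E$ has probability tending to $1$ under that law. As $NI(p')\sim(z+2\xi\sqrt s)^2/2$, the bounds \eqref{eq:tilt}, \eqref{eq:path} and~\eqref{eq:kprime} give $\Pr[E]\ge e^{-(1+\cO(\xi))s}$.

We have $\rho(\lambda)\ge\max\{0,1/\lambda-4/\eta\}$. On $E$, apply this to the $k'$ largest eigenvalues of $\bL^\dagger$. By~\eqref{eq:bridges} and~\eqref{eq:kprime},
\[
R\ge g(k)-o(\tau)-4k'/\eta=g(k)-o(\tau).
\]
Hence $T-\mu\ge t+\xi\sigma\sqrt s-o(\tau)-|\Delta|$ on $E$. By Lemma~\ref{lem:lin}, the event $|\Delta|>\xi\sigma\sqrt s/2$ has probability at most $e^{-2s}=o(\Pr[E])$. This finishes the case $s=o(nd)$.

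\paragraph{The case $\liminf s/(nd)>0$: lower bound on the probability}
If $t=o(n^2)$, some $k=o(n)$ has $g(k)\ge t$, and then $s=o(nd)$. So we may assume that
\[
t/n^2\to\Gamma(\alpha):=\frac{\alpha^2}2-\frac{\alpha^3}3\qquad\text{for some }\alpha\in(0,1].
\]
The function $\Gamma$ increases strictly on $[0,1]$, and $g(k)=n^2\Gamma(k/n)+\cO(n)$. Since $\sigma^2=\cO(n)$, a deficit $t-g(k)$ of order $n^2$ costs at least order $n^3$ in $J$. Therefore
\[
s\sim(2\alpha-\alpha^2)N\ell .
\]
Take $k=\min\{n-1,\lceil(\alpha+\xi)n\rceil\}$. Then $g(k)\ge\mu+t$, by the hypothesis on $t$ if $k=n-1$ and by $\mu=\cO(n)$ otherwise. If $P_k$ holds and $G'$ is connected, then $T\ge g(k)$ by~\eqref{eq:bridges}. The graph $G'$ is connected if each of its nodes but the first has an earlier neighbor. This has probability at least $\prod_{i\ge1}(1-q^i)\ge e^{-\pi^2/(6p)}=e^{-o(nd)}$. With~\eqref{eq:path}, we obtain the lower bound.

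\paragraph{The case $\liminf s/(nd)>0$: upper bound on the probability}
The Wiener index of a connected graph is the sum of its pairwise distances, and it is at least $\Kf$. We use a theorem of \v{S}olt\'es~\cite{Sol}: \emph{among connected graphs with given numbers of nodes and edges, the Wiener index is maximized by a graph made of a clique and a disjoint path, with one end of the path joined to at least one node of the clique.} If the path has $(a+o(1))n$ nodes, this graph has $((1-a)^2+o(1))N$ edges and Wiener index $(\Gamma(a)+o(1))n^3$. Consequently,
\begin{equation}\label{eq:soltes}
\text{Wiener index}\ge(\Gamma(\alpha)-o(1))n^3\quad\Longrightarrow\quad\text{at most }((1-\alpha)^2+o(1))N\text{ edges}.
\end{equation}

Suppose $T\ge\mu+t$. We may assume $m\le nd\log n$, since the contrary has probability at most $e^{nd-nd\log n}$. Partition the nodes by the standard ball-growing procedure~\cite{Awe}. Pick a remaining node, and grow a ball around it in the remaining graph until the edges leaving the ball number at most $n^{-1/2}$ times the edges inside it. Remove the ball and repeat. Until the growth stops, each step multiplies the number of inner edges by more than $1+n^{-1/2}$. So each part has diameter $\cO(\sqrt n\log n)$, and at most $m/\sqrt n=o(nd)$ edges join different parts.

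Fix a small $\beta>0$ and call a part big if it has at least $\beta n$ nodes. Make $G$ connected by adding bridges. This does not decrease $T$, by~\eqref{eq:merge}, which holds for every $h>0$, in the limit $h\to0$. The resulting graph thus has Wiener index at least $nt$.

Next, turn each big part into a clique. A shortest path in the new graph uses at most one edge from each of these cliques, and there are at most $1/\beta$ of them. So every distance drops by only $o(n)$. By~\eqref{eq:soltes}, at most $((1-\alpha)^2+o(1))N$ pairs lie inside big parts.

Merge the other parts greedily into groups of at most $2\beta n$ nodes, all but at most one of which have at least $\beta n$ nodes. At most $\beta n^2$ pairs lie inside groups. The big parts and the groups form a partition into at most $1/\beta+1$ classes. It has at least $(2\alpha-\alpha^2-3\beta)N$ crossing pairs, of which only $o(nd)$ are edges of $G$.

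We have $I(x)\sim\ell$ when $x=o(p)$. So for a fixed partition, Chernoff's bound shows that this has probability at most
\[
\exp\big(-(1-o(1))(2\alpha-\alpha^2-3\beta)N\ell\big).
\]
There are $e^{\cO(n)}=e^{o(nd)}$ partitions. Letting $\beta\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:low} about the lower tail}

Recall that $\mu\sim1/p$. We may assume that either $y\to0$ or $\liminf y>0$.

\paragraph{The case $y\to0$}
Put $t=y\mu$ and $s=t^2/(2\sigma^2)$. Then $s\sim NI(x)=o(nd)$, the minimum in the theorem is $I(x)$, and $\tau$ has the order of $t$. Since $R\ge0$, Lemma~\ref{lem:lin} and~\eqref{eq:mgf} give
\[
\Pr[T\le\mu-t]\le e^{-s}+\Pr[W\le-(1-\xi)t]\le e^{-(1-3\xi)s}.
\]
Conversely, let $p'=(1+(1+3\xi)y)p$, and keep the functions $W$ and $R$ unchanged. The bound~\eqref{eq:ER} also holds under $G(n,p')$, by~\eqref{eq:mom} applied with $p'$. So the event $\{W\le-(1+2\xi)t,\ R\le\xi t\}$ has probability tending to $1$ under $G(n,p')$. By~\eqref{eq:tilt}, its probability under $G(n,p)$ is at least $e^{-(1+\cO(\xi))s}$. Remove from it the event $|\Delta|>\xi t$, whose probability is at most $e^{-2s}$. On what remains, $T\le\mu-t$.

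\paragraph{The case $\liminf y>0$}
Now $x/p$ stays above a constant greater than $1$, and $N\min\{I(x),\ell\}$ has order $nd$. We first check that the rate is stable. If $x$ stays below a constant less than $1$, then $I(x)\ge x\log(x/p)-x+p$ implies $xI'(x)=\cO(I(x))$. Hence
\begin{equation}\label{eq:stable}
I((1\pm\xi)x)=(1+\cO(\xi))I(x)
\end{equation}
for small $\xi$. If $x$ stays above a constant greater than $1$, both sides are infinite.

The empty graph gives the lower bound $e^{-N\ell}$ on the probability. If $\limsup x<1$, take $p'=(1+\xi)x$. By Theorems~\ref{thm:mean} and~\ref{thm:clt}, $p'T\to1$ in probability under $G(n,p')$, so that $T\le(1-y)\mu$ with probability tending to $1$. Then~\eqref{eq:tilt} and~\eqref{eq:stable} give the lower bound $e^{-(1+\cO(\xi))NI(x)}$.

For the upper bound, suppose $T\le(1-y)\mu$. A component with $n_i\ge2$ nodes and $m_i$ edges has $n_i-1$ positive eigenvalues with sum $2m_i$. It therefore contributes at least $(n_i-1)^2/(2m_i)$ to $T$. So, for fixed $\beta>0$, every component with $n_i\ge\beta n$ has density
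\begin{equation}\label{eq:density}
m_i\Big/\binom{n_i}2\ge\frac{1-1/n_i}{T}\ge(1-\xi)x .
\end{equation}
Group the smaller components as in the previous section. We obtain a partition into at most $1/\beta+1$ classes, each a big component or a group, with no crossing edge. At most $\beta n^2$ pairs lie inside groups. For a fixed partition with its big classes marked, independence and Chernoff's bound give a probability of at most
\[
\exp\big(-(N-\beta n^2)\min\{I((1-\xi)x),\ell\}\big).
\]
There are $e^{\cO(n)}$ marked partitions. Use~\eqref{eq:stable} and let $\beta,\xi\to0$. \qed

\section{Proof of Corollary~\ref{cor} about connected graphs}

Under the hypothesis, $G(n',p')$ is connected with probability tending to $1$ whenever $n'\sim n$ and $p'\ge(1-o(1))p$. In particular, the upper bounds on probabilities in Theorems~\ref{thm:up} and~\ref{thm:low} survive the conditioning. Connectivity can also be added to each event to which we applied~\eqref{eq:tilt}, and the graphs constructed for $t$ of order $n^2$ are connected already. So all the lower bounds survive, except the one from the empty graph.

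It remains to replace $\min\{I(x),\ell\}$ by $I(x)$ in the upper bound when $\liminf y>0$. For a connected graph,~\eqref{eq:density} reads $m\ge(1-\xi)xN$. This has probability at most $e^{-NI((1-\xi)x)}$, and~\eqref{eq:stable} concludes the proof. \qed

\end{document}
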